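# On the Complexity of Polynomial $\mathbf P_0$-Complementarity Problems and of the Limits of Their Regularized Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a polynomial $\mathbf P_0$-function, the trajectory of regularized solutions of the complementarity problem is known either to converge or to diverge to infinity. We study the cost of the corresponding computations when the polynomial is given by its coefficients and the dimension is part of the input. We prove that (i) for each fixed degree $D\ge3$, solving the problem on the unit cube to a tolerance written in binary, or exhibiting a failure of the $\mathbf P_0$-property, is complete for the class UEOPL; (ii) on the nonnegative orthant, approximating the solution is PromiseUEOPL-hard for uniform $\mathbf P$-functions of degree nine; and (iii) for $\mathbf P_0$-functions of degree eleven, it is PromiseUEOPL-hard to decide whether the trajectory converges, and to locate its limit even when the solution set is known. None of these tasks can be done in polynomial time if one-way permutations and indistinguishability obfuscation exist. Degrees one and two are not settled.

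**Key Words** $\mathbf P_0$-complementarity problem, polynomial map, Tikhonov regularization, trajectory, UEOPL

## 1 INTRODUCTION

For a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) asks for a vector $x$ with
$$x\ge0,\quad f(x)\ge0,\quad \langle f(x),x\rangle=0 .$$
Call two distinct points $x,y$ a *reversed pair* if
$$(x_i-y_i)[f_i(x)-f_i(y)]<0\quad\text{for every } i \text{ with } x_i\ne y_i .$$
A map without reversed pairs is a $\mathbf P_0$-function. Many globally convergent methods have been designed for this class, which contains the monotone maps; see [6].

If $f$ is a $\mathbf P_0$-function and $\varepsilon>0$, then NCP($f+\varepsilon I$) has exactly one solution $x(\varepsilon)$. These points approach the solution set SOL($f$) as $\varepsilon\downarrow0$, provided that set is nonempty and bounded [5], [15]. Sznajder and Gowda [17] showed that every accumulation point of the trajectory is a weak Pareto minimal solution. For polynomial $f$ they proved, using semi-algebraic sets, that the trajectory either converges or diverges to infinity. They asked how the limit can be identified among the weak Pareto minimal solutions. Since a polynomial with rational coefficients is a finite object, their work leads to three precise questions.

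(*i*) Can a polynomial $\mathbf P_0$-problem be solved efficiently when boundedness is not an issue, for instance on a cube?

(*ii*) If SOL($f$) is already known, can the limit of the trajectory be located efficiently?

(*iii*) Can one decide efficiently which of the two alternatives holds?

The monotone case is well understood. On a cube, the ellipsoid method [14] can be applied to the regularized problem. On the orthant, the trajectory converges exactly when a solution exists, and its limit is the solution of least norm [6].

Less is known beyond monotonicity. Solvability of a linear $\mathbf P_0$-problem on the orthant is NP-complete [13]. This does not bear on our questions, since a problem on a cube is always solvable, and the trajectory of a solvable problem may diverge. Fearnley, Gordon, Mehta, and Savani [8] introduced the class UEOPL ("unique end of potential line"). They placed the $\mathbf P$-matrix linear complementarity problem in it and conjectured that this problem is complete. The problems they proved complete are specified by Boolean circuits. Hardness for explicitly given data is known for stationary points of quadratic programs [7] and for bimatrix games with a unique equilibrium [11], but those results do not impose the $\mathbf P_0$-property.

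We show that question (*i*) leads exactly to UEOPL: the problem on the cube is complete for this class in every fixed degree $D\ge3$ (Theorems 6.1 and 6.2). This is the analogue for cubic maps of the conjecture in [8]. For maps that have the $\mathbf P_0$-property on the whole space, we prove PromiseUEOPL-hardness of the complementarity problem in degree nine (Theorem 7.1), and of the tasks in (*ii*) and (*iii*) in degree eleven (Theorem 7.2). Under the cryptographic assumptions recalled in Section 2, all three questions therefore have negative answers.

The main difficulty is to turn a circuit into a polynomial of small degree. One may introduce a variable for each gate, but the $\mathbf P_0$-property must then hold even where these variables have wrong values. We achieve this with a Tikhonov term whose parameter is the squared residual of the gate equations, followed by a congruence with a Vandermonde matrix.

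## 2 PRELIMINARIES

We write $\|\cdot\|$ for the two-norm and $\|\cdot\|_\infty$ for the maximum norm. The symbols $a_{<k}$, $a_{>k}$, $a_{\ge k}$ denote subvectors, and an empty subvector has norm zero. When two points $y,y'$ are being compared, $\Delta Z$ stands for $Z(y)-Z(y')$. A map $f$ is a *uniform $\mathbf P$-function* with modulus $\mu>0$ on a set if $\max_i\Delta x_i\,\Delta f_i\ge\mu\|\Delta x\|^2$ for any two points of the set.

All input numbers are rational and written in binary. A positive rational number is *admissible* if it can be computed in polynomial time from the data fixed so far. It may thus be exponentially large or small.

**Definition 2.1** *An instance of* BCP($D$) *consists of a polynomial map $f:R^n\to R^n$ of degree at most $D$, given by its coefficients, and a number $\delta>0$. The task is to find one of the following:*

1. *a $\delta$-solution, that is, a rational $x\in[0,1]^n$ with $(x_i-z_i)f_i(x)\le\delta$ for all $i$ and all $z\in[0,1]^n$;*
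2. *a reversed pair of rational points in $[0,1]^n$.*

For $\delta=0$, the first condition is the usual box-constrained complementarity condition. Answers of the second kind are called *violations*.

We recall the problem UniqueEOPL from [8]. Circuits describe a directed graph on bit strings with in- and out-degrees at most one, a distinguished source, and an integer potential. One must find the end of a line or one of these violations:

- an edge along which the potential does not increase;
- a second source;
- two distinct vertices with successors, where the potential of the second equals that of the first or lies strictly between those of the first and its successor.

UEOPL is the class of search problems that reduce to this one in polynomial time. A reduction is *promise-preserving* if it maps instances without violations to instances without violations. A task is *PromiseUEOPL-hard* if the instances of UniqueEOPL without violations can be solved in polynomial time with an oracle for it. Such a task has no polynomial algorithm if one-way permutations and indistinguishability obfuscation for all polynomial-size circuits exist [4], [10], [12]; see also the discussion in [11].

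We use UEOPL through the following discrete problem.

**Definition 2.2** *Let $s:\{0,1\}^n\to\{0,1\}^n$ be given by a Boolean circuit. A vertex $p\in\{0,1\}^n$ is $k$-solved if $s_1(p)=\dots=s_k(p)=0$. Two distinct vertices $p,q$, whose last differing coordinate is $k$, form a conflict if both are $(k-1)$-solved and $s_k(p)=s_k(q)$. The problem* OP($s$) *is to find an $n$-solved vertex or, as a violation, a conflict.*

**Theorem 2.1** (Thm. 25 in the arXiv version of [8]) *UniqueEOPL has a promise-preserving polynomial reduction to* OP.

In [8] this is stated for the problem One-Permutation Discrete Contraction on the hypercube, which has directions $D_i(p)\in\{\text{up},\text{down},\text{zero}\}$. To obtain the form above, put $s_i(p)=0$ exactly when $D_i(p)=\text{zero}$. A conflict with $s_k=0$ gives two fixed points in one slice (violation OV1). A conflict with $s_k=1$ gives two directions that point toward each other (OV2) or one that points out of the cube (OV3).

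We shall often use an immediate consequence of the definition:

$$\text{two $k$-solved vertices that agree after coordinate $k$ are equal or form a conflict.}\tag{2.1}$$

## 3 A CHANGE OF VARIABLES THAT PRODUCES P-FUNCTIONS

A congruence $H\mapsto V^TH(V\cdot)$ with nonsingular $V$ cannot make a nonmonotone map monotone. The next example shows that it can create the $\mathbf P$-property.

**Example 3.1** Let
$$M=\begin{bmatrix}4&4\\-2&-1\end{bmatrix},\qquad V=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad V^TMV=\begin{bmatrix}5&8\\2&4\end{bmatrix}.$$
Then $M$ is not a $\mathbf P_0$-matrix, whereas $V^TMV$ is a $\mathbf P$-matrix.

**Definition 3.1** *A pair $(a,b)$ of vectors in $R^N$ is $\theta$-aligned if $\|b\|\ge\|a\|$ and $a_kb_k\ge-\theta\|a\|\|b\|$ for every $k$.*

Let $V=V_N$ be the $N\times N$ Vandermonde matrix with entry $i^{\,j-1}$ in row $j$ and column $i$. It is totally positive, so all its minors are nonzero integers. Put
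$$T=N^N,\qquad \theta_N=\frac1{72N^2T^{3N+1}} .$$
The numbers $\theta_N$ decrease with $N$. The counting step in the next proof is familiar from the theory of maximum distance separable codes.

**Theorem 3.1** *Let $a=V\xi$ and let $(a,b)$ be $\theta_N$-aligned. Let $c$ satisfy $\langle a,c\rangle\ge\frac19\|a\|\|c\|$; in particular, $c=0$ is allowed. Then*
$$\max_i\ \xi_i\,[V^T(b+c)]_i\ \ge\ \theta_N\|a\|\|b\|\ \ge\ \theta_N\|a\|^2 .$$

**Proof.** We may assume $a\ne0$. Let $A$ consist of any $N$ rows of $\begin{bmatrix}I\\V\end{bmatrix}$ or of $\begin{bmatrix}V^T\\I\end{bmatrix}$. Then $\|A\|\le T$ and $|\det A|\ge1$, so $\|A^{-1}\|\le T^{N-1}$ and $\|Az\|_\infty\ge T^{-N}\|z\|$ for all $z$.

It follows that at most $N-1$ of the $2N$ entries of $(\xi,a)$ have modulus less than $T^{-N}\|\xi\|$. Likewise, at most $N-1$ entries of $(V^Tb,b)$ have modulus less than $T^{-N}\|b\|$. Hence one of the $2N$ numbers
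$$\xi_i(V^Tb)_i\quad(1\le i\le N),\qquad -a_kb_k\quad(1\le k\le N)$$
has modulus at least $T^{-2N}\|\xi\|\|b\|\ge T^{-2N-1}\|a\|\|b\|$. These numbers add up to zero. So the largest of them is at least $\gamma\|a\|\|b\|$, where $\gamma=1/(2NT^{2N+1})$. Since $\theta_N<\gamma$, it is not one of the numbers $-a_kb_k$. Thus
$$\max_i\xi_i(V^Tb)_i\ge\gamma\|a\|\|b\| .$$

If $\|c\|\le18N\theta_N\|b\|$, then $|\xi_i(V^Tc)_i|\le T^N\|a\|\|c\|\le\frac\gamma2\|a\|\|b\|$, and the assertion follows because $\gamma/2\ge\theta_N$. Otherwise,
$$\sum_i\xi_i[V^T(b+c)]_i=\langle a,b\rangle+\langle a,c\rangle\ge(-N\theta_N+2N\theta_N)\|a\|\|b\| ,$$
and it follows again. ■

For later use, we note that $\|V\|$ and $\|V^{-1}\|$ are at most $N^{N^2}$. The next lemma allows us to adjoin auxiliary variables.

**Lemma 3.1** *Let $0<\theta\le\frac14$ and $K\ge1$. Let $a=(a',a'')$ and $b=(Kr,b'')$ be partitioned in the same way. Assume that*

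(a) *$a'_j=c_j(r_j+e_j)$ for all $j$, where $0<c_j\le1$ and $\|e\|\le\theta\|a\|$;*

(b) *$\|b''-b^0\|\le\theta K\|r\|$ for some $b^0$ such that $(a'',b^0)$ is $\theta$-aligned.*

*Then $(a,3b)$ is $3\theta$-aligned.*

**Proof.** By (b), $\|b^0\|\le(1+\theta)\|b\|$. Hence
$$\|a\|\le\|r\|+\theta\|a\|+\|b^0\|\le\theta\|a\|+(2+\theta)\|b\|,$$
which gives $\|a\|\le3\|b\|$. If $a'_jr_j<0$, then $|a'_j|\le|e_j|\le\theta\|a\|$, so $a'_jKr_j\ge-\theta\|a\|\|b\|$. Finally,
$$a''_kb''_k\ge-\theta\|a\|\|b^0\|-\theta\|a\|\|b\|\ge-3\theta\|a\|\|b\| .\qquad■$$

## 4 A SMOOTH SYSTEM FOR THE DISCRETE PROBLEM

In this section we fix an instance $s$ of OP and encode it by a system of $d=n^2$ smooth equations.

Let $\sigma$ be the inverse of $t\mapsto t+t^3$. It is odd, its derivatives of all positive orders are bounded, and $\sigma(2)=1$, $\sigma(10)=2$, $\sigma(30)=3$. A *network* with input $X$ is a list of gates
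$$w_j=\omega_j\big(\ell_j(X,w_1,\dots,w_{j-1})\big)$$
together with an output $\ell_0(X,w)$, where the $\ell_j$ are rational affine maps. It is a *$\sigma$-network* if every $\omega_j$ is $\sigma$.

We first build some cutoff functions. The function
$$\chi(t)=\tfrac12+\tfrac14\big[(t+1)|t+1|-2t|t|+(t-1)|t-1|\big]$$
is nondecreasing, equals $0$ for $t\le-1$, and equals $1$ for $t\ge1$. The even function $\psi(t)=\sigma(t+10)-\sigma(t-10)$ is positive and decreases on $[0,\infty)$, with $\psi(0)=4$, $\psi(1)>3$, and $\psi(20)=1$. Therefore
$$\beta_j(t):=\chi\big(\psi(20^jt)-2\big)$$
takes values in $[0,1]$, equals $1$ for $|t|\le20^{-j}$, and vanishes for $|t|\ge20^{1-j}$.

For a vector $z$, let $\operatorname{dist}z$ be its distance in the maximum norm from the set of $0$–$1$ vectors. For $j\ge2$ put
$$\nu_j(z)=\prod_i[\beta_j(z_i)+\beta_j(z_i-1)],\qquad \rho(z)=\big(\beta_2(z_i-1)\big)_i .$$
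Empty products equal one. We have $0\le\nu_j\le1$, with $\nu_j(z)=1$ if $\operatorname{dist}z\le20^{-j}$ and $\nu_j(z)=0$ if $\operatorname{dist}z\ge20^{1-j}$. If $\operatorname{dist}z\le20^{-2}$, then $\rho(z)$ is the nearest $0$–$1$ vector.

Call a vertex $v$ a *$k$-witness* for $z\in\{0,1\}^{n-k}$ if
$$v_{>k}=z,\quad v_k=0,\quad v\text{ is $(k-1)$-solved},\quad s_k(v)=1 .$$
Take a Boolean circuit that tests this property, and replace AND by multiplication and NOT by $t\mapsto1-t$. This gives a function $W_k(v,z)$ that maps arguments in $[0,1]$ into $[0,1]$.

The unknown is $X=(X^1,\dots,X^n)$ with $X^k\in R^n$. The block $X^k$ is meant to store a vertex showing whether the $k$th coordinate must be switched from $0$ to $1$. Storing verifiable checkpoints in this way goes back to Bennett [3], and is used for discrete search problems in [2], [4], [8], [12].

For $k=n,n-1,\dots,1$, define
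$$e_k=\nu_{k+3}(t_{>k}),\qquad v^k=\rho(X^k),\qquad h_k=\nu_3(X^k)\,W_k(v^k,p_{>k}),$$
$$t_k=e_k\,\nu_4(X^k)\,h_k,\qquad p_k=\rho(t_k).$$
Then, for $k=1,\dots,n$, define
$$q^k=h_kv^k+(1-h_k)p,\qquad \varphi_k=\prod_{j<k}\prod_{i=1}^n\beta_{k+4}(u^j_i),\qquad u^k=X^k-\varphi_ke_kq^k .$$
This gives a map $u=(u^1,\dots,u^n):R^d\to R^d$.

Let $L(X)$ be the set of vertices lying within $20^{-2}$, in the maximum norm, of one of the vectors $X^1,\dots,X^n,t$. For rational $X$, approximate evaluation and rounding produce in polynomial time at most $n+1$ vertices that include all of $L(X)$. We call $X$ and $X'$ *compatible* if $L(X)\cup L(X')$ contains no conflict.

**Lemma 4.1** *Suppose that $L(X)$ contains no conflict.*

(a) *If $\varphi_ke_k>0$, then $p_{>k}$ is a $0$–$1$ vector, and $q^k$ is a $(k-1)$-solved member of $L(X)$ with $q^k_k=0$ and $q^k_{>k}=p_{>k}$.*

(b) *If $\|u(X)\|_\infty\le20^{-n-4}$, then $p$ is an $n$-solved member of $L(X)$. If moreover $n\ge2$, then $|X^1_n-p_n|\le\frac14$.*

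**Proof.** We begin with two observations, valid whenever $p_{>k}$ is a $0$–$1$ vector.

- If $h_k>0$, then $\operatorname{dist}X^k<20^{-2}$. So $v^k\in L(X)$, and $v^k$ is a $k$-witness for $p_{>k}$.
- If $h_k<1$, then $t_k=0$. Indeed, $t_k>0$ implies $\nu_3(X^k)=1$ and $h_k>0$, and hence $h_k=1$.

*Claim.* Let $0\le j\le n$. Assume that $\operatorname{dist}t_{>j}\le20^{-j-3}$, and that $\varphi_i=1$ and $\|u^i\|_\infty\le20^{-4}$ for all $i\le j$. Then $t_1,\dots,t_j\in\{0,1\}$, and $p$ is a $j$-solved member of $L(X)$.

The claim is clear for $j=0$. Let $j\ge1$. Then $e_j=1$, the vector $p_{>j}$ is a $0$–$1$ vector, and $\|X^j-q^j\|_\infty\le20^{-4}$. If $h_j=1$, then $q^j=v^j$ is a vertex, so $\nu_4(X^j)=1$ and $t_j=1$. If $h_j<1$, then $t_j=0$. In both cases the induction hypothesis applies, and $p$ is a $(j-1)$-solved member of $L(X)$. It remains to show that $s_j(p)=0$.

If $h_j=1$, the last coordinate in which $p$ differs from the witness $v^j$ is $j$. Since they do not form a conflict, $s_j(p)=0$.

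If $h_j<1$, then $p_j=0$. Either $h_j=0$, or $v^j$ is a witness and equals $p$ by (2.1). In both cases $q^j=p$. Thus $X^j$ is within $20^{-4}$ of $p$, which gives $h_j=W_j(p,p_{>j})$. As $h_j<1$, the vertex $p$ is not a $j$-witness, so $s_j(p)=0$. This proves the claim.

(a) From $e_k>0$ we get $\operatorname{dist}t_{>k}<20^{-k-2}$, so $p_{>k}$ is a $0$–$1$ vector. If $h_k=1$, then $q^k=v^k$ is a witness and we are done. Otherwise $t_k=p_k=0$. From $\varphi_k>0$ we get $\|u^i\|_\infty<20^{-k-3}$, and hence $\varphi_i=1$, for all $i<k$. By the claim with $j=k-1$, the vector $p$ is a $(k-1)$-solved member of $L(X)$. As above, $q^k=p$.

(b) Here every $\varphi_i$ equals one, so the claim applies with $j=n$. In particular $e_1=1$, and the last assertion follows from (a) with $k=1$. ■

The map $u$ is computed by a network of polynomial size with gate functions $\sigma$, $t^2$, and $t|t|$, because $ab=\frac14[(a+b)^2-(a-b)^2]$. The last two kinds of gates only receive arguments in $[-3,3]$. Every subnetwork therefore has an admissible Lipschitz constant.

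Let $X,X'$ be compatible. We assert that
$$\|\Delta u^k-\Delta X^k\|_\infty=\|\Delta(\varphi_ke_kq^k)\|_\infty\le|\Delta\varphi_k|+|\Delta e_k|+\|\Delta p_{>k}\|_\infty .$$
Since $q^k\in[0,1]^n$, this is clear if $\varphi_ke_k$ vanishes at one of the two points. Otherwise Lemma 4.1(a) applies at both. Then either $\|\Delta p_{>k}\|_\infty=1$, or $\Delta q^k=0$ by (2.1), and the inequality holds in each case.

Now $\varphi_k$ is a function of $u^1,\dots,u^{k-1}$, while $e_k$ and $p_{>k}$ are functions of $X^{k+1},\dots,X^n$. Numbering the $d$ coordinates block by block, we obtain an admissible $C\ge1$ such that, for compatible points,
$$|\Delta u_l-\Delta X_l|\le C\big(\|\Delta u_{<l}\|_\infty+\|\Delta X_{>l}\|_\infty\big)\qquad(1\le l\le d).\tag{4.1}$$

**Lemma 4.2** *For every admissible $\eta$, one can construct in polynomial time a $\sigma$-network $\hat u$ such that $\|\hat u-u\|_\infty\le\eta$ and $\|\Delta\hat u-\Delta u\|_\infty\le\eta\|\Delta X\|_\infty$ on all of $R^d$.*

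**Proof.** Consider a network whose gate functions have bounded, Lipschitz derivatives on intervals extending one unit beyond the arguments they receive. Suppose each gate function is changed on its interval by at most $\eta'$ in the $C^1$ norm. By induction along the list of gates, all values and gradients change by at most $A\eta'$, provided $A\eta'\le1$. Here $A$ is admissible, since the errors satisfy linear recurrences with admissible coefficients. We apply this twice, using two classical approximations.

First we remove $t|t|$ by the Newton–Schulz iteration for the sign. Let $\pi_0(t)=t$ and $\pi_{j+1}=\frac12\pi_j(3-\pi_j^2)$. Each $\pi_j$ is odd, and is an increasing concave map of $[0,1]$ into itself. On $[0,1]$,
$$1-\pi_{j+1}=(1-\pi_j)^2(1+\pi_j/2)\le(1-\pi_j)^{3/2}.$$
With $E=(3/2)^j$ we get $1-\pi_j(t)\le(1-t)^E\le1/(Et)$ for $0<t\le1$. By concavity,
$$0\le t\pi_j'(t)\le2[\pi_j(t)-\pi_j(t/2)]\le4/(Et).$$
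Hence $t^2\pi_j(t)$ and its derivative differ from $t|t|$ and its derivative by at most $6/E$ on $[-1,1]$. After rescaling to $[-4,4]$, each gate $t|t|$ can be replaced by $O(\log(1/\eta'))$ squaring gates. In the new network, all squaring gates receive arguments in $[-4,4]$.

Next, $\sigma''(2)=-3/32$. By Taylor's formula,
$$\frac{32}{3\tau^2}\,[\,2-\sigma(2+\tau t)-\sigma(2-\tau t)\,]$$
differs from $t^2$ by $O(\tau^2)$ in $C^1[-5,5]$. A small admissible $\tau$ completes the construction. ■

**Theorem 4.1** *From $s$ one can compute in polynomial time a $\sigma$-network $\hat u:R^d\to R^d$ and a number $B\ge1$ with the following properties.*

(a) *If $\|\hat u(X)\|\le20^{-n-5}$, then $L(X)$ contains a conflict or the conclusions of Lemma 4.1(b) hold.*

(b) *Let $X,X'$ be compatible, $a=\Delta X$, and $b=\Delta\hat u$. Then $\|a\|_\infty\le B\|b\|_\infty$. Moreover, $a_lb_l<0$ implies $|a_l|\le B\|a_{>l}\|_\infty$ or $|b_l|\le B\|b_{<l}\|_\infty$.*

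**Proof.** Put $B=2(3C)^d$ and apply Lemma 4.2 with $\eta=\min\{20^{-n-5},1/(4CB)\}$. Part (a) is immediate.

For (b) we use maximum norms throughout. By (4.1),
$$|b_j-a_j|\le C(\|b_{<j}\|+\|a_{>j}\|)+2C\eta\|a\|.\tag{4.2}$$
Fix $l\le d+1$ and put $M_j=\max\{\|a_{\ge j}\|,\ \|b_{<l}\|+\eta\|a\|\}$. For $j<l$, (4.2) gives $M_j\le3CM_{j+1}$. Thus $\|a\|\le(3C)^dM_l$, and the choice of $\eta$ yields
$$\|a\|\le B\max\{\|a_{\ge l}\|,\|b_{<l}\|\}.\tag{4.3}$$
The case $l=d+1$ is the first assertion. If $a_lb_l<0$, then (4.2) and (4.3) give
$$|b_l|+\tfrac12|a_l|\le(C+\tfrac12)(\|b_{<l}\|+\|a_{>l}\|).$$
Since $B\ge2C+1$, the second assertion follows. ■

## 5 PASSAGE TO POLYNOMIALS

We now replace the network $\hat u$ by a polynomial map. Let $m$ be its number of gates. A gate $w=\sigma(\ell)$ is equivalent to the cubic equation $w+w^3-\ell=0$. The following example shows why it is not enough to adjoin these equations.

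**Example 5.1** The network $x+2\sigma(x)-2\sigma(x)$ computes the identity. The associated polynomial map is
$$(w_1,w_2,x)\mapsto(w_1+w_1^3-x,\ \ w_2+w_2^3-x,\ \ x+2w_1-2w_2).$$
Its Jacobian determinant is $1$ at the origin and $-2$ at $(1,0,0)$. So no congruence makes it a $\mathbf P_0$-function.

The remedy is to regularize wherever the gate equations fail.

**Theorem 5.1** *Let $\theta\le1/(12d)$ be admissible. One can compute a diagonal matrix $S$ and an admissible $C_0$ with the following property. For every admissible $R\ge1$, one can compute a polynomial map $H$ of degree at most seven, in the variables $y=(w,x)\in R^{m+d}$, such that*

(a) *$(\Delta y,\Delta H)$ is $9\theta$-aligned whenever $\|y\|,\|y'\|\le R$ and $Sx,Sx'$ are compatible;*

(b) *$\|\hat u(Sx)\|\le\|H(y)\|$ whenever $\|y\|\le R$;*

(c) *some point $y^0=(w^0,0)$ satisfies $\|y^0\|\le C_0$ and $\|H(y^0)\|\le C_0$;*

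(d) *$\|H'(y)\|\le C_0\max\{R,\|y\|\}^6$ for all $y$.*

*All computations take polynomial time, and $S$ and $C_0$ do not depend on $R$.*

**Proof.** *Scaling.* Put $\lambda=B/\theta$, $S=\operatorname{diag}(\lambda^{d-1},\dots,\lambda,1)$, and
$$G(x)=dB\,S\,\hat u(Sx).$$
Let $Sx,Sx'$ be compatible. Theorem 4.1(b) gives $\|\Delta x\|\le\|\Delta G\|$. It also shows that $\Delta x_l\Delta G_l<0$ implies $|\Delta x_l|\le\theta\|\Delta x\|$ or $|\Delta G_l|\le\theta\|\Delta G\|$. Thus $(\Delta x,\Delta G)$ is $\theta$-aligned.

*Gate equations.* The map $G$ is a $\sigma$-network with $m$ gates. Write the value of its $j$th gate as $\kappa^jw_j$ and divide the gate equation by $\kappa^j$. The residual of that equation becomes
$$r_j(y)=w_j+\kappa^{2j}w_j^3-g_j(x,w_1,\dots,w_{j-1})$$
with $g_j$ affine. Choose an admissible $\kappa$ so large that $g=(g_1,\dots,g_m)$ has Lipschitz constant at most $\theta$.

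Given $x$ and a vector $r$ of residuals, $w$ is determined recursively by $w_j=\kappa^{-j}\sigma(\kappa^j(r_j+g_j))$. Let $F(r,x)$ be the corresponding output of the network. Then $F(0,x)=G(x)$, and $F(r(y),x)$ is affine in $y$. Since $\sigma'$ and $\sigma''$ are bounded, there is an admissible $A\ge1$ such that, for all arguments,
$$\|F(r,x)-F(r',x)\|\le A\|r-r'\|,\qquad\|D_xF(r,x)-D_xF(0,x)\|\le A\|r\|.\tag{5.1}$$

*Regularization.* Define
$$\varepsilon(r)=A^2\|r\|^2/\theta^2,\qquad\Phi(r,x)=2\,[F(r,x)+\varepsilon(r)\,x].$$
For $\|y\|\le R$ we have $\|r(y)\|\le A_1R^3$, with $A_1$ admissible and independent of $R$. So there is an admissible $K_0\ge1$, independent of $R$, such that $K=K_0R^4$ satisfies
$$\|\Phi(r,x)-\Phi(r',x)\|\le\theta K\|r-r'\|\quad\text{if }\|r\|,\|r'\|\le A_1R^3,\ \|x\|\le R.\tag{5.2}$$
We put
$$H(y)=3\,\big(K\,r(y),\ \Phi(r(y),x)\big).$$
This map has degree at most seven.

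For (c), let $y^0$ be the point with $x=0$ and $r=0$, at which $H(y^0)=(0,6G(0))$. Property (d) holds because $K$ is the only coefficient depending on $R$, and it multiplies a cubic. Property (b) follows from (5.2), since
$$\|\hat u(Sx)\|\le\|\Phi(0,x)\|\le\|\Phi(r,x)\|+\theta K\|r\|\le\|H(y)\| .$$

*Alignment.* To prove (a), let $r=r(y)$, $\varepsilon=\varepsilon(r)$, and $a=\Delta x$. Put
$$Z=\|\Delta G\|+\varepsilon\|a\|\ge(1+\varepsilon)\|a\|,\qquad b^0=\Phi(r,x)-\Phi(r,x').$$
By (5.1), $b^0=2(\Delta G+\varepsilon a+c)$, where
$$\|c\|\le A\|r\|\|a\|=\theta\sqrt\varepsilon\,\|a\|\le\tfrac12\theta Z .$$
Since $\langle a,\Delta G\rangle\ge-d\theta\|a\|\|\Delta G\|$, we have
$$\|\Delta G+\varepsilon a\|^2\ge\tfrac12(1-d\theta)Z^2\ge\tfrac49Z^2 .$$
Hence $\|b^0\|\ge(\frac43-\theta)Z\ge Z\ge\|a\|$. Also, for every $k$,
$$a_kb^0_k\ge-2\theta\|a\|\|\Delta G\|-\theta\|a\|Z\ge-3\theta\|a\|\|b^0\| .$$
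Thus $(a,b^0)$ is $3\theta$-aligned. By (5.2), $\|\Delta\Phi-b^0\|\le\theta K\|\Delta r\|$. Finally, $\Delta w_j=c_j(\Delta r_j+\Delta g_j)$, where
$$c_j=[1+\kappa^{2j}(w_j^2+w_jw_j'+w_j'^2)]^{-1}\in(0,1].$$
Lemma 3.1, with $3\theta$ in place of $\theta$, gives (a). ■

To lower the degree we use the substitution that Bass, Connell, and Wright [1] applied to the Jacobian conjecture. What we need in addition is that it preserves alignment on a ball.

**Lemma 5.1** *Let $H:R^N\to R^N$ be a polynomial map of degree at most $D$, where $4\le D\le7$. Let $R\ge1$ and $\theta\le\frac14$ be admissible. One can compute in polynomial time a polynomial map $\tilde H(z,y)$ of degree at most $D-1$, with at most $2(N+1)^7$ new variables and as many new components, such that*

(a) *for two points in the ball of radius $R$, if $(\Delta y,\Delta H)$ is $\theta$-aligned, then $((\Delta z,\Delta y),\Delta\tilde H)$ is $3\theta$-aligned;*

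(b) *$\|H(y)\|\le\|\tilde H(z,y)\|$ in that ball;*

(c) *for each $y$ with $\|y\|\le R$, there is a $z$ with $\|z\|\le1$ and $\tilde H(z,y)=(0,3H(y))$.*

**Proof.** Write each monomial of degree $D$ occurring in $H$ as $PQ$, with $\deg P=2$ and $\deg Q=D-2$. Give it two new variables $z_P,z_Q$. Let $g(y)$ be the vector of all the $\tau P(y)$ and $\tau Q(y)$. Here $\tau$ is admissible and so small that, for $\|y\|\le R$, the map $g$ is bounded by $1$ and has Lipschitz constant at most $\theta$.

Put $r=z-g(y)$, and replace each $PQ$ by
$$PQ-\frac{r_Pr_Q}{\tau^2}=\frac{z_PQ+z_QP}{\tau}-\frac{z_Pz_Q}{\tau^2},$$
which has degree at most $D-1$. This turns $H$ into $H-\Psi(r)$, where $\Psi$ is homogeneous quadratic. Choose an admissible $K\ge1$ such that $\Psi$ has Lipschitz constant at most $\theta K$ for $\|r\|\le R+1$, and set
$$\tilde H=3\,(Kr,\ H-\Psi(r)).$$
Part (a) is Lemma 3.1 with $c_j=1$ and $b^0=\Delta H$. Part (b) follows from $\|\Psi(r)\|\le\theta K\|r\|$. For (c), take $z=g(y)$. ■

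## 6 THE PROBLEM ON THE CUBE

We can now answer the first question of the Introduction.

**Theorem 6.1** BCP(3) *is UEOPL-hard under promise-preserving reductions. Instances without violations are mapped to cubic maps that are uniform $\mathbf P$-functions on the cube.*

**Proof.** We reduce from OP($s$). Starting from $m+d$ variables, four applications of Lemma 5.1 lead to at most $\bar N$ variables, where $\bar N$ is a fixed polynomial in $m+d$. In particular, $\bar N$ does not depend on $\theta$ or $R$.

Take $\theta=\theta_{\bar N}/729$, and let $S$ and $C_0$ be given by Theorem 5.1. Define in turn
$$\Gamma=\bar N^{\bar N^2},\qquad C_1=81C_0+4,\qquad C_2=(1+\Gamma^2C_1)/\theta_{\bar N},$$
$$\varrho=1+\Gamma(C_1+C_2),\qquad R=\Gamma\bar N\varrho,\qquad\delta=20^{-n-5}/(\Gamma\bar N).$$
Apply Theorem 5.1 with this $R$, and then apply Lemma 5.1 four times. We obtain a map $H:R^N\to R^N$ of degree at most three, with $N\le\bar N$. For $y\in R^N$, let $X(y)=Sx$, where $x$ consists of the last $d$ coordinates of $y$. On the ball of radius $R$:

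- $(\Delta y,\Delta H)$ is $\theta_{\bar N}$-aligned whenever $X(y),X(y')$ are compatible;
- $\|\hat u(X(y))\|\le\|H(y)\|$;
- some $y^0$ satisfies $X(y^0)=0$, $\|y^0\|\le C_1$, and $\|H(y^0)\|\le C_1$.

Let $V=V_N$, and consider
$$f(\xi)=V^TH(V\xi)\quad\text{on }\ \Omega=[-\varrho,\varrho]^N .$$
The set $V\Omega$ lies in the ball of radius $R$. By Theorem 3.1, two points of $\Omega$ satisfy
$$\max_i\Delta\xi_i\,\Delta f_i\ge\theta_{\bar N}\|V\Delta\xi\|^2\tag{6.1}$$
whenever $X(V\xi)$ and $X(V\xi')$ are compatible. So a reversed pair yields a conflict. If $s$ has no conflict, then $f$ is a uniform $\mathbf P$-function on $\Omega$.

Now let $\xi\in\Omega$ be rational, with $(\xi_i-\zeta_i)f_i(\xi)\le\delta$ for all $i$ and all $\zeta\in\Omega$. If $X(V\xi)$ and $0$ are not compatible, we have a conflict. Otherwise apply (6.1) to $\xi$ and $\xi^0=V^{-1}y^0\in\Omega$. With $a=V(\xi-\xi^0)$ this gives
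$$\theta_{\bar N}\|a\|^2\le\delta+\|\xi-\xi^0\|\,\|f(\xi^0)\|\le1+\Gamma^2C_1\|a\| .$$
Hence $\|a\|\le C_2$ and $\|\xi\|\le\varrho-1$. We may therefore take $\zeta_i=\xi_i\pm1$, which shows that $|f_i(\xi)|\le\delta$ for all $i$. It follows that
$$\|\hat u(X(V\xi))\|\le\|H(V\xi)\|\le\Gamma\bar N\delta=20^{-n-5}.$$
By Theorem 4.1(a), the set $L(X(V\xi))$ contains an answer to OP($s$).

Finally, we pass to the unit cube through the map $z\mapsto2\varrho\,f(2\varrho z-\varrho\mathbf 1)$. This leaves all the products $(\xi_i-\zeta_i)f_i(\xi)$ unchanged. ■

For the converse we follow a trajectory of regularized solutions. Its points are irrational in general, so each must be replaced by exactly one finite description.

**Theorem 6.2** *For each fixed $D$, the problem* BCP($D$) *has a promise-preserving reduction to UniqueEOPL. Hence* BCP($D$) *is UEOPL-complete for each fixed $D\ge3$.*

**Proof.** In this proof all norms are maximum norms, and we assume $\delta\le1$. Let $M\ge1$ be an admissible bound for $\|f\|$ and for the Lipschitz constant of $f$ on the cube. Put $\gamma=\delta/4$ and $\alpha=\gamma/(4M)$. For $0\le t\le1$ and $x\in(0,1)^n$, define
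$$E_t(x)_i=tf_i(x)+\gamma\Big(\frac1{1-x_i}-\frac1{x_i}\Big).$$
If $\|E_t(x)\|\le\gamma$, then $x\in[2\alpha,1-2\alpha]^n$. If in addition $t=1$, then $x_if_i(x)$ and $(x_i-1)f_i(x)$ are at most $2\gamma$, so $x$ is a $\delta$-solution.

*Finding reversed pairs.* Put $\kappa=\gamma/(2M)$ and $\mu=\frac12\gamma\kappa^n$. We show that a reversed pair can be computed from any distinct rational points $x,x'\in(0,1)^n$ with
$$\|E_t(x')-E_t(x)\|\le\mu\|x'-x\|.\tag{6.2}$$
Let $a=x'-x$. For some $j\in\{0,\dots,n-1\}$, no $|a_i|$ lies strictly between $\kappa^{j+1}\|a\|$ and $\kappa^j\|a\|$. Let $x''_i=x'_i$ if $|a_i|\ge\kappa^j\|a\|$, and $x''_i=x_i$ otherwise. The second term of $E_t$ has slope at least $\gamma$. So, whenever $x''_i\ne x_i$,
$$\operatorname{sgn}(a_i)\,t\,[f_i(x'')-f_i(x)]\le\mu\|a\|-\gamma\kappa^j\|a\|+M\kappa^{j+1}\|a\|<0 .$$
Thus $x,x''$ is a reversed pair.

Let $A\ge1$ be admissible and such that $E_t(x)$ and its Jacobian $E_t'(x)$ vary by at most $A(|\Delta t|+\|\Delta x\|)$ on $Q=[\alpha,1-\alpha]^n$. Put
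$$\varrho=\min\{\alpha/2,\ \mu/(16A)\}.$$
Call $(t,x)$ *regular* if $E'_t(x)$ has an inverse of norm at most $2/\mu$. Suppose that a rational pair $(t,x)$ with $x\in[2\alpha,1-2\alpha]^n$ is not regular. Then we can compute $a$ with $\|a\|=1$ and $\|E'_t(x)a\|\le\mu/2$, and (6.2) holds for $x'=x+\varrho a$.

*Discretization.* Choose an admissible $h\le\mu\varrho/(16nA)$ such that $1/h$ is an even integer. Let $\hat E_t$ be the piecewise affine interpolant of $E_t$ on the Freudenthal–Kuhn triangulation with mesh $h$. It can be evaluated exactly in polynomial time. On any simplex contained in $Q$ we have $\|\hat E_t-E_t\|\le Ah\le\gamma$. The columns of the matrix of $\hat E_t$ there are difference quotients of $E_t$ along edges, so this matrix is within $nAh$ of $E'_t$ at every point of the simplex.

A *node* is a regular rational pair $(t,x)$ with $t\in\{0,h,\dots,1\}$, $x\in[2\alpha,1-2\alpha]^n$, and $\hat E_t(x)=0$. Given a node, put $J=E'_t(x)$ and let $t'\in\{t-h,t,t+h\}\cap[0,1]$. On the ball $\|z-x\|\le\varrho$, the matrices of $\hat E_{t'}$ are within $3A\varrho\le\mu/4$ of $J$. Also, $\|J^{-1}\hat E_{t'}(x)\|\le2Ah/\mu\le\varrho/2$. Hence
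$$z\mapsto z-J^{-1}\hat E_{t'}(z)$$
maps the ball into itself and is a contraction with factor $\frac12$.

So $\hat E_{t'}$ has exactly one zero $x'$ in the ball. It lies in $[2\alpha,1-2\alpha]^n$, because $\|E_{t'}(x')\|\le\gamma$. It solves the nonsingular linear system of one simplex, so its length is polynomially bounded. It can be computed exactly by running the contraction with rounding and then using continued fractions (Ch. 6, [16]). The case $t'=t$ shows that all nodes have polynomial length.

*The graph.* Encode nodes in lowest terms, and make all other strings isolated vertices. Join a node $(t,x)$ to a node $(t+h,x')$ if $\|x-x'\|\le\varrho$. Each node has at most one successor and one predecessor, both computable in polynomial time. The potential is $t/h$, and it increases by one along each edge. The source is the node $(0,\frac12\mathbf 1)$.

An answer to this instance of UniqueEOPL provides one of the following.

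- A node with $t=1$. It is a $\delta$-solution.
- A node with $t<1$ and no successor, or with $t>0$ and no predecessor. The neighboring zero is then not regular, and we obtain a reversed pair. (If the source has no successor, the reduction finds this pair directly.)
- Two distinct nodes $(t,x),(t,x')$, which includes the case of a second source at $t=0$. Then $\|x-x'\|>\varrho$ and $\|E_t(x)-E_t(x')\|\le2Ah\le\mu\varrho$. So (6.2) holds.

Every violation leads to one of the last two cases. Hence the reduction is promise-preserving. ■

## 7 THE LIMIT OF THE TRAJECTORY

We return to the setting of [17], in which $f$ is a $\mathbf P_0$-function on the whole space and the problem is posed on the orthant. In this section, $s$ is an instance of OP without conflicts and $n\ge2$. Any two points of $R^d$ are then compatible. By (2.1) there is at most one $n$-solved vertex. We denote it by $p^*$; its existence also follows from the next proof.

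**Theorem 7.1** *From $s$ one can compute in polynomial time a polynomial map $f:R^N\to R^N$ of degree nine and an affine function $\ell$ with the following properties.*

(a) *$f$ is a uniform $\mathbf P$-function on $R^N$ with modulus one, and* NCP($f$) *has a unique solution $x^*$.*

(b) *The vertex $p^*$ can be computed in polynomial time from any rational $x$ with $\|x-x^*\|_\infty\le1$.*

(c) *$|\ell(x^*)-p^*_n|\le\frac14$, and $\ell$ vanishes somewhere in $R^N_+$.*

*In particular, approximating the solution of* NCP($f$) *within distance one is PromiseUEOPL-hard for uniform $\mathbf P$-functions of degree nine.*

**Proof.** Let $N=m+d$, $V=V_N$, and $\Gamma=N^{N^2}$. Take $H$ from Theorem 5.1 with $\theta=\theta_N/9$ and a radius $R$ to be chosen below. Put
$$\eta=2^{10}(C_0+1)/R^2,\qquad q(y)=\eta\|y\|^8y,\qquad F(\xi)=V^T(H+q)(V\xi).$$

We first show that
$$\max_i\Delta\xi_i\,\Delta F_i\ge\theta_N\|\Delta y\|^2\qquad(y=V\xi)\tag{7.1}$$
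on the whole space. Let $\varrho=\max\{\|y\|,\|y'\|\}$, and let $\mu$ be the mean of $\eta\|\cdot\|^8$ over the segment from $y$ to $y'$. On a quarter of this segment the norm is at least $\varrho/2$, so $\mu\ge2^{-10}\eta\varrho^8$. The mean of $q'$ over the segment is symmetric, with eigenvalues in $[\mu,9\mu]$. Therefore
$$\langle\Delta y,\Delta q\rangle\ge\mu\|\Delta y\|^2\ge\tfrac19\|\Delta y\|\|\Delta q\| .$$
If $\varrho\le R$, then (7.1) follows from Theorem 5.1(a) and Theorem 3.1 with $c=\Delta q$. If $\varrho>R$, Theorem 5.1(d) gives
$$\langle\Delta\xi,\Delta F\rangle\ge(2^{-10}\eta\varrho^8-C_0\varrho^6)\|\Delta y\|^2\ge\|\Delta y\|^2,$$
and (7.1) holds because $\theta_N\le1/N$.

By (7.1), $F$ is injective and has closed range. By invariance of domain it is onto. Let $\xi^*$ be its zero and $y^*=V\xi^*$. If $\eta\le1$, then (7.1), applied to $y^*$ and the point $y^0$ of Theorem 5.1(c), gives
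$$\|y^*\|\le C_3:=C_0+\Gamma^2(C_0+C_0^9)/\theta_N .$$
This bound does not depend on $R$. Choose an admissible $R\ge\max\{1,C_3\}$ so large that $\eta\le1$ and $\eta C_3^9\le20^{-n-6}$. With $X(y)$ defined as in the proof of Theorem 6.1, we get
$$\|\hat u(X(y^*))\|\le\|H(y^*)\|=\|q(y^*)\|\le20^{-n-6}.$$
The network $\hat u$ has an admissible Lipschitz constant. So there is an admissible $\delta$ such that $\|\hat u(X(V\xi))\|\le20^{-n-5}$ whenever $\|\xi-\xi^*\|_\infty\le\delta$. For such $\xi$, Theorem 4.1(a) shows that $L(X(V\xi))$ contains the $n$-solved vertex $p^*$.

Now substitute $\xi=\delta x-\Gamma C_3\mathbf 1$ and put
$$f(x)=\frac{\Gamma^2}{\delta\theta_N}\,F(\xi).$$
By (7.1), $f$ has modulus one. Its zero $x^*$ is nonnegative, and is therefore the unique solution of NCP($f$). This proves (a) and (b). For (c), let $\ell(x)$ be the coordinate $X^1_n$ of $X(V\xi)$. It satisfies the stated inequality by Theorem 4.1(a), and it vanishes at the positive point $x$ for which $\xi=0$. ■

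Our last result concerns the second and third questions of the Introduction.

**Theorem 7.2** *The following tasks are PromiseUEOPL-hard for polynomial maps $g$ of degree eleven that are $\mathbf P_0$-functions on the whole space.*

(a) *Given that* $\mathrm{SOL}(g)=\{(1,0)\}\times R^N_+$ *and that the trajectory of regularized solutions converges, find a point within distance one of its limit.*

(b) *Given that* NCP($g$) *is solvable, decide whether the trajectory converges or diverges to infinity.*

**Proof.** Let $f$, $\ell$, and $x^*$ be as in Theorem 7.1, and let $x(\varepsilon)$ be the trajectory of $f$. Since SOL($f$) $=\{x^*\}$, we have $x(\varepsilon)\to x^*$ by [5], [15].

(a) On $R\times R\times R^N$, define
$$g(a,b,x)=\big(a-1,\ \ b^3+a-1,\ \ b^2f(x)\big).$$
This is a $\mathbf P_0$-function. Indeed, for two distinct points, use the first component if the values of $a$ differ, the second if these agree but the values of $b$ differ, and the last block otherwise. The solutions of NCP($g$) are exactly the points $(1,0,x)$ with $x\ge0$.

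The regularized solution is
$$\Big(\frac1{1+\varepsilon},\ \ b(\varepsilon),\ \ x\big(\varepsilon/b(\varepsilon)^2\big)\Big),$$
where $b(\varepsilon)$ is the positive root of $b^3+\varepsilon b=\varepsilon/(1+\varepsilon)$. As $\varepsilon\downarrow0$ we have $b(\varepsilon)\sim\varepsilon^{1/3}$, and so $\varepsilon/b(\varepsilon)^2\to0$. The trajectory thus converges to $(1,0,x^*)$, and Theorem 7.1(b) applies.

(b) Adjoin to $g$ a variable $z$ and the component $\frac12-\ell(x)$. No component depends on $z$, so the new map is again a $\mathbf P_0$-function. If $x\ge0$ is a zero of $\ell$, then $(1,0,x,0)$ solves the new problem.

The earlier coordinates of the trajectory are unchanged, and the last one is
$$z(\varepsilon)=\frac1\varepsilon\max\Big\{0,\ \ell\big(x(\varepsilon/b(\varepsilon)^2)\big)-\frac12\Big\}.$$
By Theorem 7.1(c), the trajectory converges if $p^*_n=0$ and diverges if $p^*_n=1$. So one call to the oracle determines $p^*_n$. Fixing this coordinate and deleting $s_n$ gives an instance of OP in dimension $n-1$, again without conflicts. We repeat until one coordinate remains, and then try its two values. ■

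**Remarks** (1) In Theorem 7.2(a), the solution set is convex, depends only on the dimension, and consists entirely of weak Pareto minimal points. Thus, under the cryptographic assumptions of Section 2, no rule for identifying the limit, as sought in [17], can be evaluated in polynomial time for all polynomial $\mathbf P_0$-functions of degree eleven.

(2) The Jacobian of a differentiable uniform $\mathbf P$-function is a $\mathbf P$-matrix. The maps in Theorem 7.1 therefore satisfy the hypothesis of the Gale–Nikaido theorem [9]. Since $f(x^*)=0$, approximately inverting such maps is also PromiseUEOPL-hard.

(3) Our reductions use coefficients and tolerances of polynomial length, and hence of exponential size. They say nothing about well-conditioned problems or about fixed dimension.

(4) The substitution in Lemma 5.1 stops at degree three. By Theorem 6.2, BCP(1) and BCP(2) lie in UEOPL, but we do not know whether they are complete. In particular, the conjecture of [8] for the linear problem is not settled here.
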